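# HOW CLOSE CAN A DENSITY ESTIMATOR BE TO THE EMPIRICAL DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smoothed empirical distribution function is expected to stay near the unsmoothed one and to have an accurate density. We determine how far both aims can be met together. For every univariate density, the least $L^1$ error among densities whose distribution function lies uniformly within $r$ of the empirical one is asymptotic to $2/W(2nr)$, for $1/(2n)\le r=o(n^{-1/2})$. Here $W$ is the renewal function of the uniform distribution. In dimension $d\ge2$ the least error is $(\log n)^{d-1}/(nr)$ up to powers of $\log\log n$. This holds for densities on the unit cube that are bounded above and away from zero, and for $n^{-1+\kappa}\le r\le n^{-1/2-\kappa}$ with $\kappa>0$ fixed. An estimator computed by linear programming attains the least error, up to twice the error of a pilot. For $\beta$-Hölder densities on the cube that are bounded away from zero, the closest that a rate-optimal estimator can come to the empirical distribution function is therefore $n^{-(\beta+d)/(2\beta+d)}(\log n)^{d-1}$, up to constants if $d=1$ and up to powers of $\log\log n$ otherwise.

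KEY WORDS: Empirical distribution; finite dam; hyperbolic cross; Kiefer–Wolfowitz theorem; Kolmogorov distance; lower bounds; plug-in property.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations in $[0,\infty)^d$ with density $f$ and distribution function $F$. The *empirical distribution function* (edf) is

$$F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x),\tag{1.1}$$

with inequalities read coordinatewise. For a probability density $g$ on $[0,\infty)^d$ with distribution function $G$, put

$$\Delta_n(g)=\sup_x|G(x)-F_n(x)|.\tag{1.2}$$

Estimators in this paper are probability densities. Two things are commonly asked of an estimator $\hat f_n$ obtained by smoothing the edf.

R1) *Closeness to the data.* The distance $\Delta_n(\hat f_n)$ should be small. If it is $o_p(n^{-1/2})$, the limit laws and confidence bands of the edf carry over to the smooth version, and its size bounds the error in that transfer.

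R2) *Accuracy.* The error $\|\hat f_n-f\|_1$ should be small.

Chaubey, Sen and Sen (2007), following Chaubey and Sen (1996), smooth the edf of non-negative data by means of Hille's lemma. Their Theorem 2 gives a distance of order $n^{-3/4}(\log n)^{1+\delta}$ from the edf. It needs a much smaller smoothing parameter than the one they find optimal for the density. Hjort and Walker (2001) showed a similar conflict for ordinary kernel estimators. One may ask whether the conflict belongs to these methods or to the problem itself.

Earlier positive results concern particular constructions. Bickel and Ritov (2003) introduced the *plug-in property*, which here means rate optimality together with $\Delta_n=o_p(n^{-1/2})$. Giné and Nickl (2009) obtained it for univariate kernels of higher order, with bounds on $\Delta_n$. Kiefer and Wolfowitz (1976) and Balabdaoui and Wellner (2007) bounded $\Delta_n$ for estimators under shape constraints. We know of no earlier determination of the best possible compromise.

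That compromise is described by the random function

$$\Phi_n(r)=\inf\{\|g-f\|_1:\ g\text{ a probability density},\ \Delta_n(g)\le r\}.\tag{1.3}$$

Every estimator satisfies $\|\hat f_n-f\|_1\ge\Phi_n(\Delta_n(\hat f_n))$. A lower bound on $\Phi_n$ thus applies to all methods, at each individual $f$.

Section 2 shows how to approach $\Phi_n$ without knowing $f$. Section 3 evaluates $\Phi_n$, with its exact constant for $d=1$ and, for densities bounded above and below on the cube, with its exact power of $\log n$ for $d\ge2$. Section 4 treats the choice of $r$. The proofs for Sections 3 and 4 are in the Appendix.

## 2 A General Estimator at a Prescribed Distance

Let $p$ be a pilot estimator. Define $\hat f_{n,r}$ as a minimizer of $\|g-p\|_1$ over the probability densities with $\Delta_n(g)\le r$.

Such densities exist almost surely if $r\ge d/n$: spread each observation over a very small cube. For $d=1$ they exist exactly when $r\ge1/(2n)$.

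The minimization is a finite linear program. The coordinates of the data cut the orthant into $(n+1)^d$ cells $C$, on each of which $F_n$ is constant. Since $G$ is continuous and monotone, the constraint involves only its values at the corners of cells, and these are sums of cell masses. Given the masses $g(C)$, the least value of $\|g-p\|_1$ is $\sum_C|g(C)-p(C)|$. It is attained by taking $g$ proportional to $p$ on each cell, or to a fixed positive density if $p(C)=0$. Ties are broken lexicographically. The same argument shows that the infimum in (1.3) is attained.

**Lemma 1:** *Whenever the constraint is feasible,*

$$\Phi_n(r)\le\|\hat f_{n,r}-f\|_1\le\Phi_n(r)+2\|p-f\|_1.\tag{2.1}$$

Indeed, if $g$ attains (1.3), then $\|\hat f_{n,r}-p\|_1\le\|g-p\|_1\le\Phi_n(r)+\|p-f\|_1$. The idea of adjusting a preliminary estimator to agree with the empirical measure appears in Bickel and Ritov (2003). The work lies in evaluating $\Phi_n$. We first describe the nearest existing results.

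**Kernel Estimators.** For a $\beta$-Hölder density and a kernel of high order with bandwidth $h$, the usual bound on $\Delta_n$ has order

$$\{h\log(1/h)/n\}^{1/2}+h^{\beta+1};$$

see Giné and Nickl (2009) for $d=1$. At the optimal bandwidth $h=n^{-1/(2\beta+d)}$, this exceeds the distance in Theorem 4 by a factor $\sqrt{\log n}$ when $d=1$. When $d\ge2$ it is not even $o(n^{-1/2})$.

**Taut Strings.** Davies and Kovac (2004) select a density of least modality in a band around the edf. For Brownian motion, Łochowski and Miłoś (2013) found the asymptotic least variation of a function in a narrow band, and Lifshits and Setterqvist (2015) studied the least energy. The former result is the Gaussian counterpart of the constant $1/2$ in (3.4). Our univariate proof uses the related device of reflection at two barriers.

**Hyperbolic Crosses and Discrepancy.** In several dimensions one can add to $f$ the Fourier coefficients of the empirical error on a hyperbolic cross. The calculation in Lemma 4 below then bounds $\Phi_n(r)$ by a multiple of $(\log n)^{d-1/2}/(nr)$. Related polylogarithmic bounds for thinned samples were given by Dwivedi *et al.* (2019).

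Exact logarithmic exponents in such questions usually rest on the small ball problem for the Brownian sheet; see Blei, Gao and Li (2007). Talagrand (1994) solved that problem for $d=2$. As far as we know it remains open for $d\ge3$; see Bilyk, Lacey and Vagharshakyan (2008). Our proof obtains the exponent $d-1$ without small ball estimates.

## 3 Asymptotic Properties of the Least Error

### 3.1 The Univariate Case

Let $W(x)$ be the expected number of independent uniform variables on $(0,1)$ needed for their sum to exceed $x$, with $W(x)=0$ for $x<0$. Then $W(0)=1$ and $W'(x)=W(x)-W(x-1)$ for almost every $x>0$, so that

$$W(x)=\sum_{0\le k\le x}\frac{(k-x)^k}{k!}\,e^{x-k}.\tag{3.1}$$

Wald's identity gives $2x\le W(x)\le2x+2$ for $x\ge0$.

**Theorem 1:** *Let $d=1$ and let $f$ be any density.*

*(a) For all $n\ge1$, $r\ge1/(2n)$ and $t>0$,*

$$P\left\{\Big|\Phi_n(r)-\frac{2}{W(2nr)}\Big|>\frac{2(1+t)}{\sqrt n}+6r\right\}\le2e^{-2t^2}.\tag{3.2}$$

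*Also $|E\Phi_n(r)-2/W(2nr)|\le2n^{-1/2}+6r$.*

*(b) If $\delta_n\to0$, then*

$$\sup_{1/(2n)\le r\le\delta_n/\sqrt n}\big|\tfrac12W(2nr)\Phi_n(r)-1\big|\xrightarrow{P}0.\tag{3.3}$$

*(c) If $\Delta_n(\hat f_n)=o_p(n^{-1/2})$ and $\|\hat f_n-f\|_1=o_p(1)$, then*

$$\Delta_n(\hat f_n)\,\|\hat f_n-f\|_1\ge\frac{1-o_p(1)}{2n}.\tag{3.4}$$

**Remark 1:** An estimator within $O(n^{-3/4}(\log n)^{1+\delta})$ of the edf has $L^1$ error at least of order $n^{-1/4}(\log n)^{-1-\delta}$, however smooth $f$ may be. No method can therefore combine the closeness in Theorem 2 of Chaubey, Sen and Sen (2007) with the $L^1$ rate $n^{-2/5}$.

### 3.2 The Multivariate Case

**Theorem 2:** *Fix $d\ge2$, $\lambda\ge1$ and $0<\kappa<1/4$. Assume that*

*A. $f$ is supported on $[0,1]^d$ and $\lambda^{-1}\le f\le\lambda$ there;*

*B. $n^{-1+\kappa}\le r\le n^{-1/2-\kappa}$.*

*There are $c,C>0$, depending only on $d,\lambda,\kappa$, such that*

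$$c\,\frac{(\log n)^{d-1}}{nr\,\log\log n}\le\Phi_n(r)\le C\,\frac{(\log n)^{d-1}(\log\log n)^2}{nr}\tag{3.5}$$

*with probability tending to one, uniformly in $f$ and $r$. For large $n$ the same bounds hold for $E\Phi_n(r)$.*

**Remark 2:** The proof exploits the duality between the $L^1$ norm in R2 and the supremum norm in R1. We pair the optimal solutions for two correlated copies of the noise and differentiate in the correlation. This replaces the unknown nonlinear solutions by Fourier multipliers, at the cost of a factor $\log\log n$.

**Remark 3:** The proof of the lower bound uses neither the sign nor the total mass of $g$. That bound therefore extends to any $f$ which is bounded above and away from zero on some box $Q$. Condition on the number $m$ of observations in $Q$ and apply it to $(n/m)g1_Q$, which is within $2^drn/m$ of the edf of those observations. The random normalization contributes only $O_p(n^{-1/2})$ to the $L^1$ error.

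**Remark 4:** Theorem 2 leaves a gap of $(\log\log n)^3$. It also does not cover radii within a factor $n^{o(1)}$ of $1/n$ or $n^{-1/2}$.

## 4 Choice of the Distance and Optimal Rates

**Consistency and exact minimax risk.** For a class $\mathcal F$ of densities, let $R_n(\mathcal F)=\inf_{\hat f_n}\sup_{f\in\mathcal F}E\|\hat f_n-f\|_1$. Let $R_n(\mathcal F;r)$ be the same infimum over estimators with $\Delta_n\le r$ almost surely.

**Theorem 3:** *Let $d=1$ and $r_n\ge1/(2n)$.*

*(a) If $nr_n\to\infty$, some estimator with $\Delta_n\le r_n$ is $L^1$-consistent for every $f$. Otherwise no such estimator is $L^1$-consistent for any $f$.*

*(b) If $r_n=o(n^{-1/2})$ and $nr_nR_n(\mathcal F)\to0$, then $R_n(\mathcal F;r_n)\sim2/W(2nr_n)$.*

Table 1 gives values computed from (3.1).

Table 1: Limit of the least $L^1$ error when $nr$ is fixed

| $nr$ | 0.5 | 1 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|
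| $2/W(2nr)$ | 0.736 | 0.428 | 0.300 | 0.231 | 0.097 |

**Optimal order of the distance.** Fix $\beta>0$ and $\lambda>1$. Let $\mathcal H$ consist of the densities on $[0,1]^d$ with $\lambda^{-1}\le f\le\lambda$ and with $\beta$-Hölder norm at most $\lambda$. It is classical that $R_n(\mathcal H)$ has order $n^{-\beta/(2\beta+d)}$.

Put $s_n=n^{-(\beta+d)/(2\beta+d)}$. For $d=1$ let $r_n^-=r_n^+=s_n$, and for $d\ge2$ let

$$r_n^-=s_n\frac{(\log n)^{d-1}}{\log\log n},\qquad r_n^+=s_n(\log n)^{d-1}(\log\log n)^2.\tag{4.1}$$

**Theorem 4:** *(a) For large $n$ there is an estimator with $\Delta_n(\hat f_n)\le r_n^+$ almost surely and*

$$\sup_{f\in\mathcal H}E\|\hat f_n-f\|_1=O(n^{-\beta/(2\beta+d)}).$$

*(b) If an estimator satisfies $\|\hat f_n-f\|_1=O_p(n^{-\beta/(2\beta+d)})$ at some $f\in\mathcal H$, then $r_n^-/\Delta_n(\hat f_n)=O_p(1)$ at that $f$.*

For $d=1$ and $\beta=1,2$ the exponents of $s_n$ are $2/3$ and $3/5$. These are the exponents in the upper bounds of Kiefer and Wolfowitz (1976) and Balabdaoui and Wellner (2007). For every $d$ and $\beta$ the exponent exceeds $1/2$, so the estimator in (a) has the plug-in property.

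## APPENDIX: PROOFS

**Proof of Theorem 1.**

(a) Put $w=2nr\ge1$. For a finite set $\xi\subset(0,n)$, viewed as a counting measure, let

$$\Lambda(\xi)=\sup\sum_i\{|I_i|-\xi(I_i)-w\}.$$

The supremum runs over finite, possibly empty, families of disjoint open subintervals of $(0,n)$.

Consider a dam of capacity $w$ with right-continuous content $Y$. It receives one unit at each point of $\xi$, spills any excess at once, and drains at unit rate while non-empty. Let $L(I)$ be the time spent empty during $I$, and $O(I)$ the amount spilled. For $I=(s,t)$,

$$|I|-\xi(I)=L(I)-O(I)+Y(s)-Y(t-).$$

Hence $\Lambda\le L:=L((0,n))$. Conversely, cut $(0,n)$ at the spill times. In each piece that contains an empty period, take the interval from the start of the piece to the end of its last empty period. On this interval $O(I)=0$ and $Y(t-)=0$, and $Y(s)=w$ except in the first piece. Thus, for every initial content,

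$$L-w\le\Lambda\le L.\tag{A.1}$$

Now take $\xi=\{nF(X_i)\}$. We claim that almost surely

$$2\Lambda/n\le\Phi_n(r)\le2\Lambda/n+6r.\tag{A.2}$$

Suppose $\Delta_n(g)\le r$. The preimage of $I_i$ under $nF$ is an interval with $f$-mass $|I_i|/n$ and $g$-mass at most $(\xi(I_i)+w)/n$. Since $\|f-g\|_1=2\int(f-g)_+$, the lower bound follows.

For the upper bound, start the dam at $w/2$. Its cumulative output $Q(t)=\xi((0,t])+w/2-Y(t)$ is non-decreasing and stays within $w/2$ of $\xi((0,t])$. It has slope one outside empty periods, and its jumps are the spills. A spill at $t$ has size $Y(t-)+1-w\le Y(t-)$. We may therefore release it at a constant rate just before $t$ without making the content negative. This makes $Q$ absolutely continuous.

If $Q(n)<n$, add the missing mass at a constant rate after the last point of $\xi$. If $Q(n)>n$, replace $Q$ by $\min(Q,n)$, which removes mass at most $w/2$. Both changes keep $Q$ within $w/2$ of $\xi((0,t])$, and afterwards

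$$\int_0^n(1-Q')_+\le L+w/2\le\Lambda+3w/2.$$

The density $g(x)=Q'(nF(x))f(x)$ proves (A.2).

Next let $\xi$ be a Poisson process of unit rate, and start the dam in its stationary law, with distribution function $\Psi$. Equating the rates of down-crossings and up-crossings of a level $x\in(0,w)$ gives $\Psi'(x)=\Psi(x)-\Psi(x-1)$. Therefore $\Psi(x)=W(x)/W(w)$ on $[0,w]$, which is the classical formula for the finite dam (Takács, 1967). In particular $EL=n/W(w)$.

Adding, deleting or moving one point changes $\Lambda$ by at most one. A Poisson variable of mean $n$ differs from $n$ by at most $\sqrt n$ in mean. For the original sample, (A.1) now gives

$$-w-\sqrt n\le E\Lambda-n/W(w)\le\sqrt n.$$

The bounded differences inequality (McDiarmid, 1989) gives $P(|\Lambda-E\Lambda|>t\sqrt n)\le2e^{-2t^2}$. With (A.2), this proves (a).

(b) Fix $\eta>0$ and let $r_0=\delta_n/\sqrt n$, where we may assume $\delta_n\le1$. Define $r_k$ by $W(2nr_k)=(1+\eta)^{-k}W(2nr_0)$ for as long as $r_k>1/(2n)$, and end the sequence with $1/(2n)$. Apply (3.2) at $r_k$, with $t(1+\eta)^k$ in place of $t$. Outside an event of probability at most $\sum_k2\exp\{-2t^2(1+\eta)^{2k}\}$, the relative error at every $r_k$ is at most

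$$(1+\eta)(4+t)(4\delta_n+2n^{-1/2}).$$

Monotonicity of $\Phi_n$ handles the intermediate radii up to a factor $1+\eta$. Let $n\to\infty$, then $t\to\infty$, then $\eta\to0$.

(c) By (b), $\|\hat f_n-f\|_1\ge(2-o_p(1))/W(2n\Delta_n(\hat f_n))$. Consistency forces $n\Delta_n(\hat f_n)\to\infty$ in probability, and $W(x)\sim2x$. □

**Preliminaries for Theorem 2.**

For a square integrable function $X$ of a standard Gaussian vector $Z$, its *linear part* is the operator $X_1h=E[X(Z)(Z,h)]$. Write $\|\cdot\|_{S_1}$ for the sum of singular values. The next lemma is a bilinear form of the argument behind Pisier's logarithmic bound for the $K$-convexity constant; see Pisier (1989, Chapter 2).

**Lemma 2:** *Let $X,Y$ take values in a Euclidean space, and let $Q\ge2$. Suppose that $|(X(z),Y(z'))|\le u(z)u(z')$ for all $z,z'$, that $Eu(Z)^2\le A$, and that $E|X(Z)|^2$ and $E|Y(Z)|^2$ are at most $AQ$. Then*

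$$\|X_1^*Y_1\|_{S_1}\le4A\lceil\log_2Q\rceil.$$

*Proof.* Let $O$ be orthogonal and let $Z'$ be an independent copy of $Z$. Expansion in Hermite polynomials gives

$$\psi(\rho):=E\big(X(Z),Y(\rho OZ+\sqrt{1-\rho^2}Z')\big)=\sum_{j\ge0}c_j\rho^j,$$

with $\sum|c_j|\le AQ$ and $c_1=\operatorname{tr}(X_1^*Y_1O)$. By the Cauchy–Schwarz inequality, $|\psi|\le A$ on $[-1,1]$. The partial sum of degree $m=\lceil\log_2Q\rceil$ is therefore bounded by $2A$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials yields $|c_1|\le4mA$. Maximize over $O$. □

From now on $n$ is large, $\ell=\log n$, and $c,C$ depend only on $d,\lambda,\kappa$. Identify the cube with the torus, and let $(\cdot,\cdot)$ be the $L^2$ inner product. For a signed measure or an integrable function $\mu$, put $\|\mu\|_*=\sup_x|\mu([0,x])|$. Define

$$D=\prod_{j=1}^d(1+\partial_j),\qquad J=D^{-1},\qquad\langle k\rangle=\prod_{j=1}^d|1+2\pi ik_j|\quad(k\in\mathbb Z^d).$$

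Let $|D|$ be the Fourier multiplier with symbol $\langle k\rangle$, and let $H=D|D|^{-1}$. Then $HD^*=|D|$ and $HJ=|D|^{-1}$. Take

$$T=\lceil\ell^{2d+2}/(nr^2)\rceil,\qquad\ell^{d-2}\le nr^2V\le\ell^d,\tag{A.3}$$

where $V$ will be chosen later. Thus $n^{2\kappa}\le V\le T\le n$ and $\ell^{d+2}\le T/V\le2\ell^{d+4}$.

Let $\Gamma=\{k\ne0:\langle k\rangle\le T\}$ and $N=\#\Gamma$. Let $\mathcal E$ be the space of real trigonometric polynomials with frequencies in $\Gamma$, and $\Pi$ the Fourier projection onto it. Let $\mathcal P\supset\mathcal E$ consist of the real trigonometric polynomials of degree at most $2T$ in each variable. We use five standard facts.

(F1) $\#\{k:\langle k\rangle\le t\}\le Ct(1+\log t)^{d-1}$. Hence $N\le CT\ell^{d-1}$, and summing over dyadic shells gives

$$\sum_{k\in\Gamma}\langle k\rangle^{-1}\le C\ell^d,\quad\sum_{V<\langle k\rangle\le T}\langle k\rangle^{-1}\le C\ell^{d-1}\log\ell,\quad\sum_{\langle k\rangle>T}\langle k\rangle^{-2}\le\frac{C\ell^{d-1}}T.$$

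(F2) The product de la Vallée Poussin operator $\mathcal V$ maps into $\mathcal P$, fixes $\mathcal E$ and commutes with $J$. Its norm on $L^1$ and on $L^\infty$ is at most $3^d$.

(F3) On $\mathcal P$, the supremum norm is at most twice the maximum over a fixed grid of $Cn^d$ points.

(F4) On $\mathcal P$, the norm of $H$ in $L^1$ and in $L^\infty$ is at most $C\ell^d$. Indeed, its symbol is a product of univariate sequences of bounded variation, and summation by parts reduces each factor to Dirichlet kernels.

(F5) $\|Ju\|_\infty\le C\|u\|_*$ for $u\in L^1$, and $\|u\|_*\le3^d\|Ju\|_\infty$ for $u\in\mathcal P$. For the first bound, $J$ is convolution with the periodic extension of $\prod_je^{-x_j}/(1-e^{-1})$. Each translate of the reflected kernel is almost everywhere a signed mixture of indicators of boxes $[0,x]$, with bounded total weight. For the second, integrate $u=DJu$ over a box.

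Let $Z$ be standard Gaussian in $\mathcal E$, and define the norm

$$K(z)=\min\{\|a\|_1+V\|Jb\|_\infty:\ a,b\in\mathcal P,\ a+b=z\},\qquad z\in\mathcal E.$$

Since $K(z)\le\|z\|_2$, Gaussian concentration gives

$$\operatorname{Var}K(Z)\le1,\qquad(EK(Z)^s)^{1/s}\le EK(Z)+C\sqrt s\quad(s\ge1).\tag{A.4}$$

Let $a(z)$ be the minimizer of least $L^2$ norm, and put $b(z)=z-a(z)$. By uniqueness, these maps commute with translations of the torus. The law of $Z$ is translation invariant, so their linear parts are Fourier multipliers.

**Lemma 3:** *Under (A.3),*

$$c\,(V\ell^{d-1}/\log\ell)^{1/2}\le EK(Z)\le C\,(V\ell^{d-1})^{1/2}\log\ell.$$

*Proof of the upper bound.* Let $\mathcal G=\{\varphi\in\mathcal P:\|\varphi\|_\infty\le1,\ \|D^*\varphi\|_1\le V\}$. We first show that

$$K(z)\le9^d\max_{\varphi\in\mathcal G}(z,\varphi).\tag{A.5}$$

Define $K^\circ$ like $K$, as an infimum over all real trigonometric polynomials $a,b$. By (F2), $K\le3^dK^\circ$ on $\mathcal E$. The Hahn–Banach theorem gives a functional $\psi$ with $\psi(z)=K^\circ(z)$ and $|\psi(u)|\le\min(\|u\|_1,V\|Ju\|_\infty)$ for all trigonometric polynomials $u$. The polynomial $\varphi$ defined by $(\varphi,u)=3^{-d}\psi(\mathcal Vu)$ lies in $\mathcal G$. This proves (A.5).

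Let $\varphi(z)$ be the maximizer in (A.5) of least $L^2$ norm. Its linear part is again a multiplier, say $(\gamma_k)_{k\in\Gamma}$. Put $X=|D|^{1/2}\varphi$ and $Y=|D|^{-1/2}D^*\varphi$. Then

$$|(X(z),Y(z'))|=|(\varphi(z),D^*\varphi(z'))|\le V.$$

By (F4), $\|X\|_2^2=\|Y\|_2^2=(\varphi,HD^*\varphi)\le C\ell^dV$. The singular values of $X_1^*Y_1$ are $\langle k\rangle|\gamma_k|^2$, so Lemma 2 gives

$$\sum_{k\in\Gamma}\langle k\rangle|\gamma_k|^2\le CV\log\ell.$$

Since $\|\varphi\|_2\le1$, frequencies with $\langle k\rangle\le V$ contribute at most $(\#\{k:\langle k\rangle\le V\})^{1/2}\le C(V\ell^{d-1})^{1/2}$ to $E(Z,\varphi(Z))$. By the Cauchy–Schwarz inequality and (F1), the others contribute

$$\sum_{V<\langle k\rangle\le T}\gamma_k\le(CV\log\ell)^{1/2}(C\ell^{d-1}\log\ell)^{1/2}.$$

*Proof of the lower bound.* Put $M^2=EK(Z)^2$. The upper bound and (A.4) give $M^2\le CV\ell^d$. Let $(\alpha_k)_{k\in\Gamma}$ be the multiplier of the linear part of $a$, so that $1-\alpha_k$ is that of $b$. Set

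$$S=\{k\in\Gamma:|\alpha_k|\ge1/2\}.$$

*Step 1: $S$ contains the low frequencies and is small.* We have

$$|1-\alpha_k|=\big|E[\hat b(k)\overline{\hat Z(k)}]\big|\le\langle k\rangle M/V,$$

and $V/M\ge cn^\kappa/\ell$. So $S$ contains $(1,k')$ whenever all $d-1$ coordinates of $k'$ lie in $[1,n^{\kappa/(2d)}]$.

Let $Z_S$ have Fourier coefficients $\hat Z(k)\alpha_k/|\alpha_k|$ on $S$ and zero elsewhere. It is a real Gaussian polynomial with pointwise variance $\#S$. By (F3),

$$\tfrac12\#S\le E(a(Z),Z_S)\le M(E\|Z_S\|_\infty^2)^{1/2}\le CM(\ell\,\#S)^{1/2}.$$

Hence $\#S\le CM^2\ell\le CT/\ell$.

*Step 2: $S$ has a large boundary.* For $k=(k_1,k')$ with $k_1\ge1$, and $e\in\{0,1\}$, put $k^e=(2k_1+e,k')$. Call $(k,e)$ an *exit* if $k\in S$ and $k^e\notin S$.

Start from a point $(1,k')$ of Step 1 and repeatedly move from $k$ to $k^e$, choosing $e$ by a fair coin. This walk must leave $S$, and it visits $(k_1,k')$ with probability at most $2/k_1$. So the sum of $2/k_1$ over the exits with this $k'$ is at least one. Multiplying by $\prod_{j\ge2}k_j^{-1}$ and summing over $k'$ gives

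$$\sum_{\text{exits}}\langle k\rangle^{-1}\ge c\,\ell^{d-1}.$$

Since $\langle k^e\rangle\le3\langle k\rangle$, the exits with $k^e\notin\Gamma$ contribute at most $6\,\#S/T=o(1)$. Every other exit has $|\alpha_k||1-\alpha_{k^e}|\ge1/4$. Thus, for one of the two values of $e$,

$$\sum_{k_1\ge1;\ k,k^e\in\Gamma}\frac{|\alpha_k|\,|1-\alpha_{k^e}|}{\langle k^e\rangle}\ge c\,\ell^{d-1}.\tag{A.6}$$

*Step 3: the boundary is controlled by $M^2/V$.* For this $e$, define

$$(Bu)(x_1,x')=\frac12\sum_{y:\,2y=x_1\ (\mathrm{mod}\ 1)}\cos(2\pi ey)\,u(y,x').$$

This is a contraction of $L^\infty$, and

$$\widehat{Bu}(k)=\tfrac12\{\hat u(2k_1+e,k')+\hat u(2k_1-e,k')\}.$$

As $|2k_1\pm e|\ge|k_1|$, it also contracts the norm $\||D|^{1/2}u\|_2$.

Put $X=|D|^{-1/2}a$ and $Y=|D|^{1/2}BJb$. Then

$$|(X(z),Y(z'))|=|(a(z),BJb(z'))|\le K(z)K(z')/V.$$

Moreover, by (F4),

$$\begin{aligned}\|X\|_2^2+\|Y\|_2^2&\le\||D|^{-1/2}a\|_2^2+\||D|^{-1/2}b\|_2^2\\&=\||D|^{-1/2}z\|_2^2-2(a,HJb)\\&\le\||D|^{-1/2}z\|_2^2+C\ell^dK(z)^2/V.\end{aligned}$$

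By (F1), Lemma 2 applies with $A=\max(1,M^2/V)$ and $Q=C\ell^d$.

In the Fourier basis, the $(k,k^e)$ entry of $X_1^*Y_1$ has modulus at least half the corresponding term of (A.6). These entries lie in distinct rows and distinct columns, so their moduli sum to at most $\|X_1^*Y_1\|_{S_1}$. Therefore

$$c\,\ell^{d-1}\le\max(1,M^2/V)\log\ell.$$

Since $d\ge2$, this gives $M^2\ge cV\ell^{d-1}/\log\ell$. Finally, $EK(Z)\ge M-1$ by (A.4). □

To return to the sample we use Theorem 1.1 of Zhai (2018). For $n$ independent, identically distributed, centred vectors in $\mathbb R^N$ of length at most $L$, the sum divided by $\sqrt n$ is within quadratic Wasserstein distance $5L\sqrt N(1+\log n)/\sqrt n$ of the centred Gaussian law with the same covariance.

Let $P_n$ be the empirical measure, $P$ the law of $X_1$, and $\nu=\sqrt n(P_n-P)$. Let $Z_f$ be centred Gaussian in $\mathcal E$ with the covariance of $\Pi\nu$. Condition A gives

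$$\lambda^{-1}\|u\|_2^2\le\operatorname{Var}(Z_f,u)=\min_t\int(u-t)^2f\le\lambda\|u\|_2^2,\qquad u\in\mathcal E.\tag{A.7}$$

**Lemma 4:** *The sample and $Z_f$ can be coupled so that $\eta=\Pi\nu-Z_f$ satisfies*

$$E\|\eta\|_2\le n^{-\kappa/2}/(\sqrt n\,r),$$

*and so that, with probability at least $1-C/n$,*

$$\|\nu-\Pi\nu\|_*\le\tfrac12\sqrt n\,r,\qquad\|\eta\|_\infty\le n^{1/2-\kappa/2}.\tag{A.8}$$

*Proof.* We have $\|\Pi\delta_x\|_2=\sqrt N$ and $N\le C\ell^{3d+1}/(nr^2)$. Zhai's theorem gives a coupling with $E\|\eta\|_2\le CN\ell/\sqrt n$. The first claim follows because $nr\ge n^\kappa$.

Next, $(\nu-\Pi\nu)([0,x])=\int h_x\,d\nu$, where $h_x$ is the part of $1_{[0,x]}$ with frequencies $\langle k\rangle>T$. The Fourier coefficients of $1_{[0,x]}$ are at most $C/\langle k\rangle$ in modulus. By (F1), $\|h_x\|_2^2\le C\ell^{d-1}/T$ and $\|h_x\|_\infty\le C\ell^d$. Bernstein's exponential inequality and a union bound over a grid of mesh $n^{-3}$ give, with probability at least $1-1/n$, the bound

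$$C\{(\ell^d/T)^{1/2}+\ell^{d+1}/\sqrt n\}=o(\sqrt n\,r)$$

at all grid points. It extends to all $x$, since $F_n$ is monotone, $f\le\lambda$ and $\|\Pi\nu\|_\infty\le2\sqrt nN$.

Finally, $(\Pi\delta_{X_i})(x)$ is bounded by $N$ and has variance at most $\lambda N$. Bernstein's inequality, the Gaussian tail bound and (F3) give

$$\|\Pi\nu\|_\infty+\|Z_f\|_\infty\le C(\sqrt{N\ell}+N\ell/\sqrt n)\le n^{1/2-\kappa/2}$$

with probability at least $1-C/n$. □

**Proof of Theorem 2.**

*Lower bound.* By (A.7), $Z_f$ is distributed as $\lambda^{-1/2}Z$ plus an independent centred Gaussian vector. Jensen's inequality gives $EK(Z_f)\ge\lambda^{-1/2}EK(Z)$. Also $\operatorname{Var}K(Z_f)\le\lambda$. By Lemma 3, with probability tending to one,

$$K(Z_f)\ge c\,(V\ell^{d-1}/\log\ell)^{1/2}.$$

Suppose that $\Delta_n(g)\le r$, and restrict $g$ to the cube. Write

$$Z_f=\{\sqrt n(g-f)-\eta\}+\{\Pi\nu-\sqrt n(g-f)\}.$$

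On the event (A.8), the second term has $\|\cdot\|_*$ norm at most $2\sqrt n\,r$. Applying $\mathcal V$ to both terms and using (F2) and (F5), we obtain

$$K(Z_f)\le C\{\sqrt n\,\|g-f\|_1+\|\eta\|_2+V\sqrt n\,r\}.$$

Choose $V=c_1\ell^{d-1}/(nr^2\log\ell)$, which satisfies (A.3). The two bounds on $K(Z_f)$ give, simultaneously for all such $g$,

$$C\sqrt n\,\|g-f\|_1\ge(c\sqrt{c_1}-Cc_1)\frac{\ell^{d-1}}{\sqrt n\,r\log\ell}-C\|\eta\|_2.$$

Take $c_1$ small enough that the bracket is positive. The last term is negligible by Lemma 4. This proves the lower bound in probability, and hence in mean.

*Upper bound.* Choose $V=C_1\ell^{d-1}(\log\ell)^2/(nr^2)$, which also satisfies (A.3), and put

$$M_0=(V\ell^{d-1})^{1/2}\log\ell=\frac{\sqrt{C_1}\,\ell^{d-1}(\log\ell)^2}{\sqrt n\,r}.$$

Then $M_0/V=\sqrt n\,r/\sqrt{C_1}$. We modify the decomposition $Z=a+b$ so that it produces a probability density.

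First, subtract the constant $\int a$ from $a$ and add it to $b$. Since $|\int a|=|\int Jb|$, this at most doubles $\|a\|_1+V\|Jb\|_\infty$, and both maps still commute with translations. By Lemma 3 and (A.4),

$$\{E(\|a\|_1+V\|Jb\|_\infty)^\ell\}^{1/\ell}\le CM_0.\tag{A.9}$$

Second, we control the supremum norm. Let $\delta=\kappa/(8d)$. The law of $a(Z)(x)$ does not depend on $x$, and $\|a\|_\infty\le(5n)^d\|a\|_1$ on $\mathcal P$. Hence

$$E|a(Z)(x)|^{1+\delta}=E\int|a|^{1+\delta}\le(5n)^{d\delta}E\|a\|_1^{1+\delta}.$$

Let $U_\rho h(z)=Eh(\rho z+\sqrt{1-\rho^2}Z)$. The hypercontractive inequality of Nelson (1973) states that $\|U_\rho h\|_q\le\|h\|_{1+\delta}$ in Gaussian measure when $\rho^2\le\delta/(q-1)$. Take $q=8(d+2)/\kappa$ and $\rho^2=\delta/(q-1)$, and put

$$\tilde a=\rho^{-1}U_\rho a,\qquad\tilde b=\rho^{-1}U_\rho b.$$

Then $\tilde a(z)+\tilde b(z)=z$. By Jensen's inequality, (A.9) holds for $\tilde a,\tilde b$ with a larger constant. In addition,

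$$\{E|\tilde a(Z)(x)|^q\}^{1/q}\le Cn^{\kappa/8}M_0\quad\text{for every }x.\tag{A.10}$$

Third, we pass to $Z_f$. By (A.7) we may write $\sqrt\lambda Z=Z_f+Z''$, with $Z''$ an independent centred Gaussian vector. Put

$$a^*=\sqrt\lambda\,E[\tilde a(Z)\mid Z_f],\qquad b^*=\sqrt\lambda\,E[\tilde b(Z)\mid Z_f].$$

Then $Z_f=a^*+b^*$ and $\int a^*=0$, and (A.9) and (A.10) persist by Jensen's inequality. Markov's inequality and (F3) show that, with probability at least $1-C/n$,

$$\|a^*\|_1+V\|Jb^*\|_\infty\le CM_0,\qquad\|a^*\|_\infty\le n^{\kappa/2}M_0=o(\sqrt n).\tag{A.11}$$

On the events (A.8) and (A.11), define on the cube

$$g=f+n^{-1/2}(a^*+\eta).$$

It has integral one. It is positive, because $f\ge\lambda^{-1}$ and $\|g-f\|_\infty=o(1)$. Since $\sqrt n(P_n-g)=\nu-\Pi\nu+b^*$, (F5) gives

$$\Delta_n(g)\le r/2+Cr/\sqrt{C_1}\le r$$

for a large constant $C_1$. Thus $\Phi_n(r)\le n^{-1/2}(CM_0+\|\eta\|_2)$ with probability at least $1-C/n$. On the remaining event $\Phi_n(r)\le2$. Lemma 4 now gives the upper bound, both in probability and in mean. □

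**Proof of Theorem 3.**

(a) If $nr_n\to\infty$, Theorem 1 gives $\Phi_n(r_n)\le\Phi_n(\min(r_n,n^{-3/4}))\to0$ in probability. Apply Lemma 1 with a histogram pilot that is $L^1$-consistent for every density (Devroye and Györfi, 1985). If instead $nr_n\le A$ along a subsequence, then along it $\Phi_n(r_n)\ge\Phi_n(A/n)$, which tends in probability to $2/W(2A)>0$.

(b) By Theorem 1(a), $E\Phi_n(r_n)\sim2/W(2nr_n)$ uniformly in $f$. This gives the lower bound. Since $2/W(2nr_n)\ge1/(4nr_n)$, a nearly minimax pilot contributes a negligible term to (2.1), which gives the upper bound. □

**Proof of Theorem 4.**

Note that $1/(ns_n)=n^{-\beta/(2\beta+d)}$. For small $\kappa$, every constant multiple of $r_n^\pm$ satisfies Condition B when $n$ is large.

(a) Theorems 1 and 2 give $E\Phi_n(r_n^+)=O(1/(ns_n))$ uniformly on $\mathcal H$. Apply Lemma 1 with a rate-optimal pilot.

(b) For each fixed $\theta>0$, the same theorems give $\Phi_n(\theta r_n^-)\ge c/(\theta ns_n)$ with probability tending to one, where $c$ does not depend on $\theta$. Therefore

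$$\limsup_nP\{\Delta_n(\hat f_n)\le\theta r_n^-\}\le\limsup_nP\{ns_n\|\hat f_n-f\|_1\ge c/\theta\}.$$

The right side tends to zero as $\theta\to0$. □

## REFERENCES

Balabdaoui, F. and Wellner, J. A. (2007). A Kiefer–Wolfowitz theorem for convex densities. *IMS Lecture Notes Monogr. Ser.*, **55**, 1-31.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, **31**, 1033-1053.

Bilyk, D., Lacey, M. T. and Vagharshakyan, A. (2008). On the small ball inequality in all dimensions. *J. Funct. Anal.*, **254**, 2470-2502.

Blei, R., Gao, F. and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.*, **135**, 4009-4018.

Chaubey, Y. P., Sen, A. and Sen, P. K. (2007). A new smooth density estimator for non-negative random variables. Technical Report 01/07, Concordia University, Montreal.

Chaubey, Y. P. and Sen, P. K. (1996). On smooth estimation of survival and density functions. *Statist. Decisions*, **14**, 1-22.

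Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.*, **32**, 1093-1136.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, **174**, 103-131.

Giné, E. and Nickl, R. (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields*, **143**, 569-596.

Hjort, N. L. and Walker, S. G. (2001). A note on kernel density estimators with optimal bandwidths. *Statist. Probab. Lett.*, **54**, 153-159.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete*, **34**, 73-85.

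Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.*, **125**, 401-427.

Łochowski, R. M. and Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.*, **123**, 446-474.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148-188. Cambridge University Press.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, **12**, 211-227.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, New York.

Talagrand, M. (1994). The small ball problem for the Brownian sheet. *Ann. Probab.*, **22**, 1331-1354.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, **170**, 821-845.
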